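# Exact Spectral Norm Conditions for Incremental Dissipativity of Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Incremental dissipativity limits how far an adversarial perturbation can move the output of a neural network. The usual certificates, linear matrix inequalities (LMIs) with diagonal multipliers and spectral norm bounds derived from them, are only sufficient. This work determines exactly when bounds $\|\mathbf W_i-c_i\mathbf I\|\le\rho_i$ on the weights guarantee that an $n$-layer network is incrementally sector bounded. The condition is an LMI with $n$ scalar variables and $O(n^2)$ blocks of size $n+1$, for any width. It comes from quadratic constraints that couple all the layers, which also strengthen the usual LMI for general weights and supply rates. We derive closed forms for ReLU and leaky ReLU networks, and prove that the improvement over diagonal multipliers is unbounded.

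**Index Terms**—Adversarial Attacks, Deep Neural Networks, Dissipativity, Quadratic Constraints, Spectral Regularization

## I. Introduction

Neural networks can change their predictions under very small input perturbations [2]. Defenses such as adversarial training [3] reduce this sensitivity in experiments, but safety-critical applications call for guarantees that hold for every input.

Many such guarantees describe each neuron by a quadratic constraint and combine the constraints through diagonal multipliers. This gives the Lipschitz certificate LipSDP [4], its parameterization [5], its fast layerwise solvers [6], and recent scalable tests for feedback loops [7]. Richer multipliers exist, but their description grows exponentially with the number of neurons [8]. Aquino, Rahnama, Seiler, Lin and Gupta [1] replaced the Lipschitz bound by a possibly asymmetric sector. They proved an LMI for one layer [1, Theorem 1], a rule for composing layers [1, Theorem 3], and a spectral norm bound suitable for training [1, Theorem 4]. All three are sufficient conditions.

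In this work, we replace the spectral norm bound and the composition rule by one necessary and sufficient condition. There are three contributions. First, we give a polynomial-size family of constraints that couple different layers. It yields a certificate that contains both [1, Theorem 1] and LipSDP (Theorem 2). Second, we show that this certificate is exact for networks specified by bounds $\|\mathbf W_i-c_i\mathbf I\|\le\rho_i$, at every depth (Theorem 3), and we solve the resulting condition in several cases (Corollary 4 and Theorem 5). Third, we show that diagonal multipliers cannot reach these results, even when optimized over the whole network with full knowledge of the weights (Proposition 6). For deep ReLU networks, they certify an asymmetric sector only if the network obeys a Lipschitz bound set by the *narrow* side of that sector.

The closest results on composition concern averaged operators. The rule of Ogura and Yamada [9] and Combettes and Yamada [10] is tight for general operators [11], as is shown with scaled relative graphs [12]. Combettes and Pesquet [13] give averagedness conditions for networks with arbitrary firmly nonexpansive activations. For ReLU networks, the general rule gives the constant $n+\sum_i\rho_i/c_i$. We show that the exact constant is $1+\sum_i\rho_i/c_i$.

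## II. Background

*Network model:* Consider the network
$$\mathbf z_i=\phi_i(\mathbf W_i\mathbf z_{i-1}+\mathbf b_i),\qquad i=1,\dots,n,$$
with $\mathbf z_i\in\mathbb R^N$. Narrower layers are padded with zero weights, and a convolution is represented by its matrix. Vector norms are Euclidean and matrix norms are spectral.

Each $\phi_i$ acts elementwise. Let $\alpha_i$ and $\beta_i$ be the infimum and supremum of its difference quotients. We assume $0<\beta_i<\infty$ and $|\alpha_i|\le\beta_i$. This covers ReLU, leaky ReLU, tanh, GELU and linear layers.

Given two inputs, let $\mathbf x_i$ be the difference of the two values of $\mathbf z_i$. Then
$$\mathbf v_i=\mathbf W_i\mathbf x_{i-1},\qquad \mathbf x_i=\mathbf D_i\mathbf v_i, \tag{1}$$
where $\mathbf D_i$ is diagonal with entries in $[\alpha_i,\beta_i]$.

*Sector boundedness:* We use the terminology of [1].

**Definition II.1.** The network is incrementally $(\mathbf Q,\mathbf S,\mathbf R)$ dissipative if, for every pair of inputs,
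$$s(\mathbf x_0,\mathbf x_n)=\mathbf x_n^\top\mathbf Q\mathbf x_n+2\mathbf x_0^\top\mathbf S\mathbf x_n+\mathbf x_0^\top\mathbf R\mathbf x_0\ge0 .$$
It is incrementally sector bounded with indices $(\delta,\nu)$ if this holds for
$$s=-\delta\|\mathbf x_n\|^2+\mathbf x_0^\top\mathbf x_n-\nu\|\mathbf x_0\|^2. \tag{2}$$
It is incrementally passive if this holds with $\delta=\nu=0$.

For $\delta>0$ and $\nu\le0$, put
$$\Gamma=\sqrt{1-4\delta\nu},\qquad k_\pm=\frac{1\pm\Gamma}{2\delta}.$$
The numbers $k_-\le0<k_+$ are the slopes of the sector. We have $s=-\delta(\mathbf x_n-k_-\mathbf x_0)^\top(\mathbf x_n-k_+\mathbf x_0)$, and $s\ge0$ is equivalent to
$$\|2\delta\mathbf x_n-\mathbf x_0\|\le\Gamma\|\mathbf x_0\|. \tag{3}$$

*Diagonal multipliers:* For diagonal $\mathbf\Lambda_i\succeq0$, define the quadratic form in $(\mathbf x_0,\dots,\mathbf x_n)$
$$L_\Lambda=s(\mathbf x_0,\mathbf x_n)+\sum_{i=1}^n(\mathbf x_i-\alpha_i\mathbf W_i\mathbf x_{i-1})^\top\mathbf\Lambda_i(\mathbf x_i-\beta_i\mathbf W_i\mathbf x_{i-1}).$$
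Every term of the sum is nonpositive under (1), so $L_\Lambda\succeq0$ certifies dissipativity. We call this the *diagonal LMI*. It is [1, Theorem 1] when $n=1$, and LipSDP for the Lipschitz supply rate. Certifying each layer in this way and then adding nonnegative multiples of the supply rates also produces a solution of the diagonal LMI.

## III. Enforcing Dissipativity Across Layers

*a) Constraints for a single coordinate:* A *scalar trajectory* with *pattern* $d\in\prod_i[\alpha_i,\beta_i]$ consists of arbitrary real numbers $x_0,v_1,\dots,v_n$ together with $x_i=d_iv_i$. Each coordinate of (1) is a scalar trajectory. We consider the forms
$$G=rx_0^2+\sigma x_0x_n+\sum_{i=1}^n\left[a_i(v_i-c_ix_{i-1})^2-q_ix_i^2\right], \tag{4}$$
where $a_i,q_i\ge0$ and $r,\sigma,c_i\in\mathbb R$.

Let $\mathcal P$ be the set of patterns with $d_i=\alpha_i$ on one block of consecutive indices, possibly empty, and $d_i=\beta_i$ elsewhere. Thus $|\mathcal P|\le1+n(n+1)/2$. If every $\alpha_i\le0$, as for ReLU, we keep only blocks of length at most one, so that $|\mathcal P|\le n+1$. The key fact is that these few patterns suffice.

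**Lemma 1.** *If $G\ge0$ on all scalar trajectories with pattern in $\mathcal P$, then $G\ge0$ on all scalar trajectories.*

*Proof.* We use a discrete maximum principle. Fix a scalar trajectory $(\bar x,\bar v)$. Multiplying $x_0$ and each pair $(v_i,x_i)$ by suitable signs preserves patterns, and changes only the signs of $c_i$ and $\sigma$. We may therefore assume $\bar x_0\ge0$ and all $c_i\ge0$.

Fix $\epsilon>0$, put $B_i=|\bar v_i-c_i\bar x_{i-1}|+\epsilon$, and define
$$I_i(y)=\{d(c_iy+u):\ d\in[\alpha_i,\beta_i],\ |u|\le B_i\}.$$
This is a compact interval of positive length, and $I_i(-y)=-I_i(y)$. It has two further properties.

- (P1) For $y\ge0$, its upper endpoint is $\beta_i(c_iy+B_i)$, and this number bounds the absolute value of all its elements.
- (P2) If $y'\in I_i(y)$, then $|y'|\in I_i(|y|)$, and a nonnegative slope represents $|y'|$. Indeed, write $y'=dv$ with $|v-c_iy|\le B_i$. Then $|d|\in[\alpha_i,\beta_i]$ and $\big||v|-c_i|y|\big|\le B_i$.

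Call a sequence *admissible* if $x_0=\bar x_0$ and $x_i\in I_i(x_{i-1})$ for all $i$. The admissible sequences form a compact set containing $\bar x$. On this set we maximize
$$\Phi(x)=\sum_{i=1}^n(q_i+\epsilon)x_i^2-\sigma x_0x_n.$$

*Claim 1: Some maximizer takes the upper endpoint of $I_i(x_{i-1})$ on an initial segment of indices, and the lower endpoint afterwards.*

If $\sigma\le0$, then (P1) shows that always taking the upper endpoint is optimal. Suppose $\sigma>0$ and take any maximizer. Let $j$ be the first index with $x_j<0$, or $j=n+1$ if there is none. Replace $x_i$ by $-|x_i|$ for $i>j$. The sequence stays admissible by (P2), and $\Phi$ does not decrease. Again by (P2), we can write $x_i=d_i(c_ix_{i-1}+u_i)$ with $d_i\ge0$ for every $i\ne j$.

Now vary $x_i$ over $I_i(x_{i-1})$, holding the earlier states and the later pairs $(d_l,u_l)$ fixed. Then $\Phi$ is a strictly convex function of $x_i$. Its derivative $p_i$ at the maximizer satisfies
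$$p_n=2(q_n+\epsilon)x_n-\sigma x_0,\qquad p_i=2(q_i+\epsilon)x_i+c_{i+1}d_{i+1}p_{i+1}.$$
By strict convexity, either $x_i$ is the upper endpoint and $p_i>0$, or $x_i$ is the lower endpoint and $p_i<0$.

Backward induction gives $p_i<0$ for $i\ge j$. Hence $p_{i+1}>0$ implies $i+1<j$. In that case $x_i\ge0$ and $d_{i+1}\ge0$, so $p_i\ge0$, and therefore $p_i>0$. This proves the claim.

*Claim 2: This maximizer can be represented with a pattern in $\mathcal P$.*

By (P1), the upper endpoints are reached with slopes $\beta_i$. Each lower endpoint is reached with slope $\alpha_i$ or $\beta_i$. Use $\alpha_i$ for as long as this is possible. At the first index where it is not, we have $x_i=\beta_iv_i<\alpha_iv_i$, so $v_i<0$ and $x_i<0$. Once a state is nonpositive, (P1) shows that all later lower endpoints are negative and are reached with the slopes $\beta_l$. If every $\alpha_i\le0$, the first lower endpoint is already nonpositive, so at most one slope $\alpha_i$ is needed.

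Finally, apply the hypothesis to this representation. Since $|u_i|\le B_i$ and $\Phi(x)\ge\Phi(\bar x)$,
$$0\le r\bar x_0^2+\sum_ia_iB_i^2-\Phi(\bar x)+\epsilon\sum_{i=1}^nx_i^2 .$$
As $\epsilon\to0$, the admissible sequences stay bounded, and the right side tends to $G(\bar x,\bar v)$. ∎

For fixed $c$ and $d$, the matrix of $G$ in the variables $(x_0,v_1,\dots,v_n)$ is linear in $(r,\sigma,a,q)$. The hypothesis of Lemma 1 thus consists of $|\mathcal P|$ LMIs of size $n+1$.

*b) Certificate for the whole network:* Fix a vector $c^j\in\mathbb R^n$ for each coordinate $j$, for instance $c_i^j=(\mathbf W_i)_{jj}$. Let $G^j$ be a form (4) with $c=c^j$, evaluated at the $j$-th entries of the vectors $\mathbf x_i$ and $\mathbf v_i=\mathbf W_i\mathbf x_{i-1}$.

**Theorem 2.** *The network is incrementally $(\mathbf Q,\mathbf S,\mathbf R)$ dissipative if there are diagonal $\mathbf\Lambda_i\succeq0$ and forms $G^1,\dots,G^N$ satisfying the hypothesis of Lemma 1 such that*
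$$L_\Lambda-\sum_{j=1}^NG^j\succeq0. \tag{5}$$

*Proof.* Under (1), Lemma 1 gives $G^j\ge0$ for every $j$. Hence $s\ge L_\Lambda\ge\sum_jG^j\ge0$. ∎

This LMI has $O(nN)$ variables and polynomial size. Setting $G^j=0$ recovers the diagonal LMI.

## IV. Designing Robust Neural Networks

During training, one prefers constraints that involve a single layer and a single norm. We consider
$$\|\mathbf W_i-c_i\mathbf I\|\le\rho_i,\qquad i=1,\dots,n, \tag{6}$$
with $c_i\in\mathbb R$ and $\rho_i>0$. Ordinary spectral norm bounds are the case $c_i=0$.

For a scalar trajectory, put $h_i=(v_i-c_ix_{i-1})^2-\rho_i^2x_{i-1}^2$. Let $\mathbf A(d,\lambda)$ be the matrix, in the variables $(x_0,v_1,\dots,v_n)$, of the form
$$F_\lambda=-\delta x_n^2+x_0x_n-\nu x_0^2+\sum_{i=1}^n\lambda_ih_i,\qquad x_i=d_iv_i .$$
It is tridiagonal apart from two corner entries, and affine in $\lambda$. Our main result is the following.

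**Theorem 3.** *Fix the activations, $\delta\ge0$ and $\nu\in\mathbb R$. The following are equivalent.*

*(a) Every network satisfying (6), of any width and with any biases, is incrementally sector bounded with indices $(\delta,\nu)$.*

*(b) The same holds for networks of width $n+1$.*

*(c) There are $\lambda_1,\dots,\lambda_n\ge0$ such that $\mathbf A(d,\lambda)\succeq0$ for all $d\in\mathcal P$.*

*In that case, (5) is feasible with $c^j=c$ for every network satisfying (6).*

*Proof.* Assume (c). The form $F_\lambda$ is of type (4), with
$$r=-\nu-\lambda_1\rho_1^2,\quad\sigma=1,\quad a_i=\lambda_i,\quad q_i=\lambda_{i+1}\rho_{i+1}^2\ \ (i<n),\quad q_n=\delta .$$
Take $\mathbf\Lambda_i=0$ and $G^j=F_\lambda$. The left side of (5) becomes
$$\sum_i\lambda_i\left(\rho_i^2\|\mathbf x_{i-1}\|^2-\|(\mathbf W_i-c_i\mathbf I)\mathbf x_{i-1}\|^2\right),$$
which is nonnegative by (6). This proves (a) and the last assertion.

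Clearly (a) implies (b). We derive (c) from (b) in three steps. The second adapts the device of stacking independent trajectories, familiar from the lossless S-procedure of Megretski and Treil [14].

*Claim 1: If given weights yield a dissipative network for all biases, then $s(\mathbf x,\mathbf J\mathbf x)\ge0$ for every $\mathbf x$ and every $\mathbf J=\mathbf D_n\mathbf W_n\cdots\mathbf D_1\mathbf W_1$ in which $\mathbf D_i$ is diagonal with entries in $\{\alpha_i,\beta_i\}$.*

The Lipschitz function $\phi_i$ is the integral of its derivative, so $\phi_i'$ takes values arbitrarily close to $\alpha_i$ and to $\beta_i$. Choose the biases layer by layer so that, at the input $0$, each neuron sits at a point of differentiability with nearly the prescribed slope. The Jacobian $\mathbf J'$ at $0$ then exists and is as close to $\mathbf J$ as we wish. Apply dissipativity to the inputs $t\mathbf x$ and $0$, divide by $t^2$, and let $t\to0$. This gives $s(\mathbf x,\mathbf J'\mathbf x)\ge0$. Now let $\mathbf J'\to\mathbf J$.

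*Claim 2: Let $\mathcal C\subset\mathbb R^{n+1}$ be the convex cone generated by the vectors $(s,h_1,\dots,h_n)$ of scalar trajectories with patterns in $\mathcal P$. Under (b), $\mathcal C$ does not meet the open negative orthant.*

Suppose it does. By Carathéodory's theorem and homogeneity, a point of the intersection is a sum of $n+1$ generators. Stack the corresponding trajectories as the coordinates of vectors $\mathbf x_i,\mathbf v_i\in\mathbb R^{n+1}$. Then $\mathbf x_i=\mathbf D_i\mathbf v_i$ with $\mathbf D_i$ as in Claim 1, and
$$s(\mathbf x_0,\mathbf x_n)<0,\qquad\|\mathbf v_i-c_i\mathbf x_{i-1}\|<\rho_i\|\mathbf x_{i-1}\|.$$
The matrices
$$\mathbf W_i=c_i\mathbf I+\frac{(\mathbf v_i-c_i\mathbf x_{i-1})\mathbf x_{i-1}^\top}{\|\mathbf x_{i-1}\|^2}$$
satisfy (6) and map $\mathbf x_{i-1}$ to $\mathbf v_i$. Thus $\mathbf x_n=\mathbf J\mathbf x_0$, which contradicts (b) and Claim 1.

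*Claim 3: The multipliers in (c) exist.*

Separating the two convex sets of Claim 2 gives $\lambda_0,\dots,\lambda_n\ge0$, not all zero, with $\lambda_0s+\sum_i\lambda_ih_i\ge0$ on every generator. Consider the trajectory with $x_0=1$, $d_i=\beta_i$ and $v_i=(c_i+\eta_i)x_{i-1}$, where $|\eta_i|<\rho_i$ and $c_i+\eta_i\ne0$. It has all $h_i<0$, which forces $\lambda_0>0$. Dividing by $\lambda_0$ gives (c). ∎

We next obtain explicit bounds.

**Corollary 4.** *Let $\delta>0$ and $\nu<0$.*

*(i) If all $c_i=0$, then (a) holds if and only if $\prod_i\beta_i\rho_i\le|k_-|$.*

*(ii) If all $\alpha_i=0$ and all $c_i>0$, then (a) holds whenever*
$$\prod_{i=1}^n\beta_i(c_i+\rho_i)\le k_+\qquad\text{and}\qquad1+\sum_{i=1}^n\frac{\rho_i}{c_i}\le\Gamma. \tag{7}$$
*The first inequality is necessary. When it is an equality, the second is also necessary.*

*Proof.* In (i), sufficiency follows from (3) and the triangle inequality. For necessity, apply Claim 1 of Theorem 3 with $\mathbf D_i=\beta_i\mathbf I$, $\mathbf W_1=-\rho_1\mathbf I$ and $\mathbf W_i=\rho_i\mathbf I$ for $i>1$. Taking $\mathbf W_i=(c_i+\rho_i)\mathbf I$ instead shows that the first inequality of (7) is necessary.

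By Lemma 1, enlarging $\beta_n$ only strengthens (c). It therefore remains to treat equality in the first inequality. Rescaling $x_i$ and $v_i$ by positive constants, we may assume $\beta_i=c_i+\rho_i=k_+=1$. This preserves $t_i=\rho_i/c_i$ and $\Gamma=(k_+-k_-)/(k_++k_-)$.

Put $e_i=x_{i-1}-v_i$. Factoring shows that $s$ is a positive multiple of $x_0^2-x_n^2-(x_0-x_n)^2/\Gamma$, and that $h_i$ is a positive multiple of $v_i^2-x_{i-1}^2+e_i^2/t_i$. Thus (c) asks for $\mu_i\ge0$ such that
$$x_0^2-x_n^2-\frac{(x_0-x_n)^2}{\Gamma}+\sum_i\mu_i\left(v_i^2-x_{i-1}^2+\frac{e_i^2}{t_i}\right)\ge0$$
for all patterns in $\mathcal P$.

For the pattern $(1,\dots,1)$, this form vanishes at $x_0=v_1=\dots=v_n=1$. If it is nonnegative, its gradient vanishes there too, which forces every $\mu_i=1$. The condition becomes
$$\sum_i(v_i^2-x_i^2)+\sum_i\frac{e_i^2}{t_i}\ge\frac{(x_0-x_n)^2}{\Gamma}.$$
For the pattern with a single zero at index $j$, this reads
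$$v_j^2+\sum_i\frac{e_i^2}{t_i}\ge\frac1\Gamma\Big(v_j+\sum_ie_i\Big)^2,$$
where $v_j,e_1,\dots,e_n$ are free variables. By Cauchy–Schwarz, it holds exactly when $1+\sum_it_i\le\Gamma$. The pattern $(1,\dots,1)$ requires only $\sum_it_i\le\Gamma$. ∎

For strictly increasing activations, passivity can be decided without an LMI. Assume $\alpha_i>0$ and $\rho_i<c_i$. Put $\kappa_i=\beta_i/\alpha_i$ and $\psi_i=\arcsin(\rho_i/c_i)$. Define increasing maps $H_i:\mathbb R\to\mathbb R$ by
$$H_i(\theta)=\arctan(\kappa_i\tan\theta)\ \text{ on }[0,\tfrac\pi2),\qquad H_i(\theta+\tfrac\pi2)=H_i(\theta)+\tfrac\pi2 .$$
Let $\Theta$ be the maximum of $\theta_n-\theta_0$ over the orbits $\theta_i=H_i(\theta_{i-1}+\psi_i)$.

**Theorem 5.** *Every network satisfying (6) is incrementally passive if and only if $\Theta\le\pi/2$. If all layers share the same $\alpha<\beta$ and the same $\psi$, this is equivalent to $\psi\le\psi^*$, where $\psi^*$ is the smallest positive root of*
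$$g\sin\psi\;U_{n-1}(g\cos\psi)=1,\qquad g=\frac{\alpha+\beta}{2\sqrt{\alpha\beta}}, \tag{8}$$
*and $U_{n-1}$ is the Chebyshev polynomial of the second kind.*

*Proof.* We use a discrete form of Sturm's oscillation argument. Let $\Theta(t)$ be the value of $\Theta$ when each $\psi_i$ is replaced by $t\psi_i$. It is continuous and strictly increasing. Also $\Theta(0)<\pi/2$, because each $H_i$ preserves quadrants and fixes their endpoints.

Let $\mathbf O(\psi)$ be the planar rotation by $\psi$. For $d_i\in[\kappa_i^{-1/2},\kappa_i^{1/2}]$, put
$$\mathbf T_i=\operatorname{diag}(d_i,1/d_i)\,\mathbf O(t\psi_i),\qquad\mathbf T=\mathbf T_n\cdots\mathbf T_1 .$$
The diagonal factor multiplies the tangent of an angle by $d_i^{-2}$. It therefore sends the angle $\theta$ to at most $H_i(\theta)$, with equality at an extreme value of $d_i$. The angle maps are increasing, and a positive diagonal matrix turns vectors by less than $\pi/2$. Consequently, $\mathbf T$ turns every vector by a total angle in $(-\pi/2,\Theta(t)]$, and $\Theta(t)$ is attained for some vector and some extreme $d$.

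*Claim 1: The condition is necessary.*

If $\Theta>\pi/2$, choose $t\in(0,1)$ with $\Theta(t)\in(\pi/2,\pi)$, and an extreme $d$ that attains it. Take
$$\mathbf W_i=c_i\cos(t\psi_i)\mathbf O(t\psi_i),\qquad\mathbf D_i=\sqrt{\alpha_i\beta_i}\operatorname{diag}(d_i,1/d_i).$$
Then $\|\mathbf W_i-c_i\mathbf I\|=c_i\sin(t\psi_i)\le\rho_i$. The product $\mathbf J$ is a positive multiple of $\mathbf T$, so $\mathbf x^\top\mathbf J\mathbf x<0$ for some $\mathbf x$. By Claim 1 of Theorem 3, passivity fails for some biases.

*Claim 2: The condition is sufficient.*

Let $\Theta\le\pi/2$ and fix $d$. For $0<t\le1$, consider the form in $(x_0,w_1,\dots,w_n)$
$$E_t=2x_0x_n+\sum_i\frac{\cos(t\psi_i)(x_{i-1}^2+w_i^2)-2x_{i-1}w_i}{\sin(t\psi_i)},\qquad x_i=d_iw_i .$$
The $i$-th summand equals
$$\frac{(w_i-x_{i-1})^2}{\sin(t\psi_i)}-\tan(t\psi_i/2)\,(x_{i-1}^2+w_i^2).$$
The form $2x_0x_n$ is positive definite on the line where all $w_i=x_{i-1}$. Finsler's lemma therefore gives $E_t\succ0$ for small $t$.

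Suppose that $E_t$ has a nonzero kernel vector for some $t<1$. Put $y_n=x_0$ and
$$y_{i-1}=\frac{x_{i-1}\cos(t\psi_i)-w_i}{\sin(t\psi_i)},\qquad i=1,\dots,n.$$
These definitions and the equations $\partial E_t/\partial w_i=0$ give $(x_i,y_i)^\top=\mathbf T_i(x_{i-1},y_{i-1})^\top$. The equation $\partial E_t/\partial x_0=0$ gives $y_0=-x_n$. Hence $\mathbf T$ maps $(x_0,-x_n)$ to the orthogonal vector $(x_n,x_0)$. The first vector is nonzero, since otherwise every $x_i$ and $w_i$ would vanish. This contradicts $\Theta(t)<\pi/2$. By continuity of eigenvalues, $E_1\succeq0$.

Now take increments (1) of a network satisfying (6), and set $\mathbf w_i=\mathbf v_i/(c_i\cos\psi_i)$. The inequality $\|\mathbf v_i-c_i\mathbf x_{i-1}\|\le\rho_i\|\mathbf x_{i-1}\|$ becomes
$$\cos\psi_i\left(\|\mathbf x_{i-1}\|^2+\|\mathbf w_i\|^2\right)-2\mathbf x_{i-1}^\top\mathbf w_i\le0 .$$
Divide $\mathbf x_i$ and $\mathbf w_{i+1}$ by $\prod_{l\le i}c_l\cos\psi_l\sqrt{\alpha_l\beta_l}$. These inequalities are preserved, and each coordinate now obeys $x_i=d_iw_i$ with $d_i\in[\kappa_i^{-1/2},\kappa_i^{1/2}]$. Summing $E_1\ge0$ over the coordinates gives $\mathbf x_0^\top\mathbf x_n\ge0$.

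*Claim 3: For identical layers, the threshold is given by (8).*

As a function of $\psi$, the quantity $\Theta$ is continuous, strictly increasing and larger than $n\psi$. It equals $\pi/2$ at a unique $\psi^*<\pi/(2n)$. Put
$$\mathbf K=\mathbf O(\pi/2),\qquad\mathbf P=\operatorname{diag}(\kappa^{1/2},\kappa^{-1/2})\mathbf O(\psi),\qquad\tilde{\mathbf P}=\mathbf K\mathbf P\mathbf K^\top .$$
The matrices $\mathbf P$ and $\tilde{\mathbf P}$ are the two extreme factors.

A $2\times2$ matrix $\mathbf T$ has skew part $\tau(\mathbf T)\mathbf K$, where $\tau(\mathbf T)=\frac12\operatorname{tr}(\mathbf K^\top\mathbf T)$. If $\det\mathbf T=1$, its symmetric part has determinant $1-\tau(\mathbf T)^2$. For $0\le l\le n$,
$$\tau(\mathbf P^l\tilde{\mathbf P}^{n-l})=\tau(\tilde{\mathbf P}^l\mathbf P^{n-l})=\tau(\mathbf P^n)=g\sin\psi\;U_{n-1}(g\cos\psi).$$
The first two equalities use cyclicity of the trace and $\mathbf K^2=-\mathbf I$. The last follows from the Cayley–Hamilton theorem, since $\det\mathbf P=1$, $\operatorname{tr}\mathbf P=2g\cos\psi$ and $\tau(\mathbf P)=g\sin\psi$.

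For $\psi<\psi^*$, the symmetric part of $\mathbf P^n$ is positive definite, so $|\tau(\mathbf P^n)|<1$.

At $\psi^*$, a maximizing orbit is increasing and spans $\pi/2$, so it lies in two adjacent closed quadrants. Its matrix $\mathbf T$ can thus be taken to be $\mathbf P^l\tilde{\mathbf P}^{n-l}$ or $\tilde{\mathbf P}^l\mathbf P^{n-l}$. This matrix maps some $\mathbf x\ne0$ to a positive multiple of $\mathbf K\mathbf x$. Its symmetric part is positive semidefinite and therefore annihilates $\mathbf x$. It follows that $\tau(\mathbf T)>0$ and $\tau(\mathbf T)^2=1$, which proves the claim. ∎

These results have several consequences for design.

- *An asymmetric sector can be exploited only if the bound is shifted.* Orthogonal factors can align the top singular vectors of the layers and reverse the sign of the output. Hence any valid test that uses only the singular values of the weights, as [1, Theorem 4] does, must enforce $\prod_i\beta_i\|\mathbf W_i\|\le|k_-|$. The shifted bounds (7) reach the gain $k_+$ at every depth.
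- *For averagedness, $n$ ReLU layers cost as much as one.* A map is $\omega$-averaged if it equals $(1-\omega)\mathrm{Id}+\omega T$ with $T$ nonexpansive. If each $\mathbf W_i$ is $\rho_i$-averaged, $0<\rho_i<1$, then Corollary 4 gives the optimal constant
$$\frac{\omega}{1-\omega}=1+\sum_i\frac{\rho_i}{1-\rho_i}.$$
The rule of [9], [10] has $n$ in place of $1$. The limiting case $\rho_i=0$ is the known closure of scalar activations under composition [13].
- *Residual and convolutional networks are covered.* Sector boundedness was deduced using only $\|\mathbf v_i-c_i\mathbf x_{i-1}\|\le\rho_i\|\mathbf x_{i-1}\|$. It therefore holds for the residual blocks $\mathbf z\mapsto\phi_i(c_i\mathbf z+f_i(\mathbf z))$ of [15], with any $\rho_i$-Lipschitz branch $f_i$. The counterexamples in Theorem 3 can be realized as $1\times1$ convolutions with $n+1$ channels.

## V. Comparison Results

We now show that the diagonal LMI cannot give these guarantees. The argument uses complex slopes, as in [11], [12]. The factor $\cos^n(\pi/n)$ is that of the classical secant criterion [16].

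**Proposition 6.** *Let all layers have slope bounds $[\alpha,\beta]$, let the weights be arbitrary, and suppose that the diagonal LMI is feasible for (2).*

*(i) If $\alpha=0$, $\delta>0$, $\nu\le0$ and $n\ge3$, then the Lipschitz constant of the network is at most $2|k_-|/\cos^n(\pi/n)$, however large $k_+$ is.*

*(ii) If $\alpha=0$, $\delta>0$, $\nu\le0$ and $\beta^n\mathbf W_n\cdots\mathbf W_1$ has the eigenvalue $k_+$, then $n\le\Gamma$.*

*(iii) If $\alpha>0$, $\delta=\nu=0$ and $n\arccos(1/g)>\pi/2$, with $g$ as in (8), then $\mathbf W_n\cdots\mathbf W_1=0$.*

*Proof.* A real positive semidefinite form extends to a positive semidefinite Hermitian form. Let the diagonal entries of $\mathbf D_i$ lie in the complex disk with diameter $[\alpha,\beta]$. The multiplier terms of $L_\Lambda$ are still nonpositive under (1). Hence $s(\mathbf x,\mathbf J\mathbf x)\ge0$ for all complex $\mathbf x$ and all such products $\mathbf J$.

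For (i), take a real product $\mathbf J$ from (1) and put $\gamma=\cos^n(\pi/n)$. The slopes stay in the disk when multiplied by any $z$ with $|z|\le\cos(\pi/n)$ and $|\arg z|\le\pi/n$. The numbers $\zeta=z^n$ fill the disk $|\zeta|\le\gamma$, and (3) gives $\|2\delta\zeta\mathbf J-\mathbf I\|\le\Gamma$. For a complex unit vector $\mathbf x$, a suitable phase of $\zeta$ then yields
$$2\delta\gamma|\mathbf x^*\mathbf J\mathbf x|+1\le\Gamma .$$
The numerical radius of $\mathbf J$ is thus at most $|k_-|/\gamma$, and its norm is at most twice that.

For (ii), take all slopes equal to $\beta z$ with $z=e^{\mathrm i\vartheta}\cos\vartheta$. On the eigenvector, $s\ge0$ reads $\Gamma(1-|z^n|^2)\ge|1-z^n|^2$. Dividing by $\vartheta^2$ and letting $\vartheta\to0$ gives $\Gamma n\ge n^2$.

For (iii), the disk contains $\sqrt{\alpha\beta}\,e^{\mathrm i\vartheta}$ whenever $|\vartheta|\le\arccos(1/g)$. Hence $\operatorname{Re}(e^{\mathrm in\vartheta}\mathbf x^*\mathbf W_n\cdots\mathbf W_1\mathbf x)\ge0$ over an arc of phases longer than $\pi$. This forces $\mathbf x^*\mathbf W_n\cdots\mathbf W_1\mathbf x=0$ for every complex $\mathbf x$, so the product vanishes. ∎

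For every depth and every $\nu<0$, Corollary 4 certifies balls of positive radius that contain a ReLU network with Lipschitz constant $k_+$. Since $k_+/|k_-|\to\infty$ as $\nu\uparrow0$, part (i) shows that Theorem 2 improves on the diagonal LMI by an unbounded factor in admissible gain, already with three layers.

As an example, take ReLU and the indices $(\delta,\nu)=(0.4,-2)$ used in [1]. Then $\Gamma\approx2.049$, $k_-\approx-1.312$ and $k_+\approx3.812$. For one layer, [1, Theorem 4] allows $\|\mathbf W\|\le1.25$. Corollary 4 allows $\|\mathbf W\|\le1.311$, and also $\|\mathbf W-1.86\mathbf I\|\le1.95$. At any depth, it certifies the network with $\mathbf W_i=k_+^{1/n}\mathbf I$, which the diagonal LMI rejects for all $n\ge3$. At $n=50$, the diagonal LMI rejects every ReLU network with Lipschitz constant above $2.9$.

Next, take the leaky ReLU of [1], with $\alpha=0.1$ and $\beta=1$. Here $\arccos(1/g)\approx54.9^\circ$. For $n\ge2$, the diagonal LMI therefore certifies passivity for no network whose weight product is nonzero. Equation (8) gives the exact radii.

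| Depth $n$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Largest $\rho/c$ that guarantees passivity (rounded) | 0.575 | 0.168 | 0.0520 | 0.0164 | 0.0052 |

For fixed $0<\alpha<\beta$, the bound $\psi^*<\pi/(2n)$ and the identity $U_{n-1}(\cosh y)=\sinh(ny)/\sinh y$ give
$$\sin\psi^*\sim2\,\frac{\beta-\alpha}{\beta+\alpha}\left(\frac\alpha\beta\right)^{n/2}\qquad(n\to\infty).$$
Treating $\mathbf W_i-c\mathbf I$ as a perturbation through the triangle inequality gives a radius of order only $(\alpha/\beta)^n/n$.

## VI. Conclusion

We characterized the bounds $\|\mathbf W_i-c_i\mathbf I\|\le\rho_i$ that make a deep network incrementally sector bounded with $\delta\ge0$. The characterization is an LMI whose size is polynomial in the depth and independent of the width. The cross-layer constraints behind it give a general dissipativity certificate that contains the diagonal LMI and can exceed it by an unbounded factor. Exactness refers to the class of networks defined by the norm bounds; for an individual network, the certificate remains a sufficient condition. We have not measured the effect of the shifted bounds on classification accuracy.
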